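# Perfect Recoverability Can Cost Public Discussion for Finite Linear Sources over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiterminal secrecy capacity of a finite linear source can be attained with no error at all. Chan, Kashyap, Vippathalla and Zhou asked for a proof that errors also do not help to reduce the public discussion. We show that they can help. Over every prime field $\mathbb F_p$ with $p>2^{50}$, we give an explicit source with 13 users for which approaching the capacity with zero error takes a strictly larger discussion rate than approaching it with vanishing error. This gap is small, but the converse covers nonlinear, interactive, randomized and variable-length discussion. If the key must have exactly the maximum length, as in the one-shot problem, the loss can be arbitrarily close to a factor of two. For certain sources with $\Theta(p)$ users and $p$ large, such error-free schemes need almost the omniscience rate at every block length, while about half of that rate suffices with vanishing error.

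## I. Introduction

Secret key agreement by public discussion goes back to Maurer [1] and Ahlswede and Csiszár [2]. For any number of users, Csiszár and Narayan [3] determined the largest key rate $C_{\mathrm S}$ and achieved it by making every user omniscient. The least discussion rate $R_{\mathrm S}$ that achieves $C_{\mathrm S}$, called the communication complexity, is much less well understood [4], [5].

For linear sources, the known optimal schemes make no errors. Perfect omniscience achieves the capacity of the pairwise independent network [6] and of every finite linear source [7]. Courtade and Halford [8] minimized the length of linear discussion for one sample of a hypergraphical source. Chan, Kashyap, Vippathalla and Zhou [9] did so for all finite linear sources: it is optimal to process each observation linearly and then communicate for omniscience. For hypergraphical sources, Chan [10] proved that a scheme of this kind is optimal in the asymptotic model too, among all schemes with vanishing error.

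The authors of [9] expected their characterization to extend to the asymptotic model. They identified the missing step as a proof that *perfect recoverability is admissible*, meaning that it can be imposed without loss of optimality.

In this paper we show that it is not admissible over large prime fields. Theorem 1 gives a source with 13 users for which zero error strictly increases the communication complexity, even when the key length and the secrecy are only required asymptotically. Theorem 2 shows that, with many users and a key of exactly maximum length, zero error can almost double the discussion.

Gaps between zero error and vanishing error are familiar for nonuniform sources [11], where a zero-error code has to provide for unlikely realizations. A finite linear source has no unlikely realizations, and in the related index coding problem there is no gap [12]. Here the unlikely events are created by the efficient schemes themselves. A converse must therefore show that every efficient scheme creates them. It must also show that the users cannot detect them, since an interactive scheme can abort at negligible cost.

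The closest earlier work concerns repair and linear computation. Con and Tamo [13] showed that quantizing to arithmetic progressions can beat linear repair over prime fields. Their schemes have zero error, and we borrow their idea of quantization. Sun [14] used the Plünnecke–Ruzsa inequality in a zero-error converse for non-interactive linear computation, and obtained a smaller lower bound under vanishing error. These bounds do not separate the two criteria. We also use three ideas from elsewhere. The quadratically small cost of shifting a smooth distribution underlies Raz's counterexample to strong parallel repetition [15]. Our way of finding a complete sumset is a form of the Katz–Koester containment [16]. Enforcing entropy constraints through extra receivers follows the spirit of [17].

Section II formulates the problem and Section III introduces the first source. The results are stated in Section IV, and Section V discusses what remains open. The proofs are in the appendix.

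## II. Problem formulation

Throughout, $p$ is a prime, and logarithms and entropies are to base $p$. We write $[N]=\{1,\dots,N\}$, and $a_{[j]}$ for the first $j$ entries of a vector $a$. For subsets of an abelian group, $A+B$ is the sumset and $jB$ is the $j$-fold sumset $B+\dots+B$. A scheme for a finite set $V$ of users has the following phases.

**Private observation:** A finite linear source has a *base*, which is a uniformly random vector over $\mathbb F_p$. User $i$ observes a linear function $z_i$ of the base, in each of $n$ independent samples. In the analysis of a scheme, the symbol for a variable stands for all $n$ of its samples.

**Private randomization:** User $i$ generates a random variable $\omega_i$. These variables are independent of each other and of the source.

**Public discussion:** The users broadcast finitely many finite-valued messages. A message of user $i$ is an arbitrary function of $z_i$, $\omega_i$ and the earlier messages. The transcript is $F$.

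**Secret key agreement:** User $i$ computes from $(z_i,\omega_i,F)$ an estimate $K_i$ of a key $K$ with finite alphabet $\mathcal K$. A sequence of schemes is *capacity-achieving* if, as $n\to\infty$,

$$
\Pr(\exists i: K_i\ne K)\to0,\qquad \tfrac1n\big(\log|\mathcal K|-H(K|F)\big)\to0,\qquad \tfrac1n\log|\mathcal K|\to C_{\mathrm S},
$$

where the secrecy capacity $C_{\mathrm S}$ is the largest key rate compatible with the first two conditions. A scheme is *perfectly recoverable* if $K_i=K$ for all $i$ with probability one. It is *perfectly secret* if $H(K|F)=\log|\mathcal K|$.

The discussion rate of a sequence is $\limsup_n H(F)/n$. We compare three quantities:

- $R_{\mathrm S}$ is the infimum of the discussion rates of capacity-achieving sequences.
- $R_{\mathrm S}^0$ is the same infimum over perfectly recoverable schemes.
- $r^*_{\mathrm S}(n)$ is the infimum of $H(F)$ over perfectly recoverable and perfectly secret schemes on $n$ samples with $\log|\mathcal K|=nC_{\mathrm S}$. We use it only when $C_{\mathrm S}$ is an integer.

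The last quantity is the one-shot communication complexity of [9], applied to $n$ samples and without the restriction to linear discussion. Since we measure discussion by entropy, the lower bounds apply to expected length. Our schemes use fixed-length messages, so the results also hold when discussion is measured by its maximum length.

The definition of $R^0_{\mathrm S}$ includes schemes that publicly abort with vanishing probability and otherwise agree. On an abort, the users simply output a fixed key.

**Omniscience:** The least rate $R_{\mathrm{CO}}$ at which all users can learn $z_V$ satisfies $R_{\mathrm{CO}}=H(z_V)-C_{\mathrm S}$, with the entropy taken per sample [3]. By [7], we have $R_{\mathrm S}\le R^0_{\mathrm S}\le R_{\mathrm{CO}}$.

## III. Motivating example

Let $\lambda=\lceil p^{3/8}\rceil$, and let the base consist of seven independent uniform vectors $x,u,v,w,t,a,b\in\mathbb F_p^{48}$. The observations are

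$$
\begin{aligned}
z_1&=(x,a), & z_6&=(x,a_{[30]}), & z_9&=(x+u+v,\,w,\,b),\\
z_2&=(u,w,a), & z_7&=(u,a_{[18]}), & z_{10}&=(v,b),\\
z_3&=(u+\lambda w,\,t,\,a),\quad & z_8&=(u-w,\,a_{[19]}),\quad & z_{11}&=b,\\
z_4&=w+t, &&& z_{12}&=(v,b_{[18]}),\\
z_5&=a, &&& z_{13}&=(v+w,\,b_{[19]}).
\end{aligned}
\tag{1}
$$

Call users 1–8 the left side and users 9–13 the right side. The linear functions known to both sides are those of $(x+u,w)$.

Here is an outline of a scheme with key $a$. Users 1, 2 and 10 announce coarse descriptions of $x,u,w,v$, offset by codewords that depend on $a$ or $b$. In each entry, this leaves an integer noise of width at most $\lambda$ in $u,v,w$, and one of width $\sigma\approx p^{5/8}$ in $x$. User 9 decodes $a$ through the noise and announces $a+b$. User 3 finds the noise in $w$ as the second base-$\lambda$ digit of the noise in $u+\lambda w$, and announces $w+t+a$. All users can then recover $a$.

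The discussion rate is $204+48\kappa$, where $\kappa$ is the increase in the entropy of the noise in $x$ when the noises in $u$ and $v$ are added to it. For a Gaussian shape, $\kappa$ is of second order in $\lambda/\sigma$. In contrast, the length of an interval grows at first order in $\lambda/\sigma$ under the same addition. This suggests that zero error is more expensive.

A converse cannot simply bound the sumset of the three noises, because user 9 sees the sum and may abort when it is unusual. We use the partial sum $x+u$ instead. No user observes it, but it is part of what the two sides share, so the key must be determined by $(F,x+u,w)$. Moreover, once $u+v$ and the remaining variables are fixed, no user's observation depends on both $x$ and $u$. Hence no user can rule out an unusual combination of the two.

## IV. Main results

**Theorem 1.** *For every prime $p>2^{50}$, the source (1) has $C_{\mathrm S}=48$ and*

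$$
R_{\mathrm S}\ \le\ 204+\frac{10}{\sqrt p}\ <\ 204+\frac1{\lceil p^{3/8}\rceil+7}\ \le\ R^0_{\mathrm S}.
$$

*The upper bound is attained with perfect secrecy and a key of length exactly $48n$.*

*Proof.* See Appendix B. ∎

The gap is therefore due to recoverability alone. The scheme with errors meets the strictest secrecy and length requirements, while the converse assumes only the asymptotic ones.

**Corollary 1.** *For the source of Theorem 1, no perfectly recoverable scheme at any block length has $H(K|F)=nC_{\mathrm S}$ and $H(F)\le nR_{\mathrm S}$. Furthermore,*

$$
R_{\mathrm S}<\inf\ \tfrac1nR_{\mathrm{CO}}(z'_V),
$$

*where the infimum is over all $n$ and all linear functions $z_i'$ of $n$ samples of $z_i$ such that $C_{\mathrm S}(z'_V)=nC_{\mathrm S}$.*

*Proof.* Repeating a scheme as in the first statement would give $R^0_{\mathrm S}\le R_{\mathrm S}$. For the second statement, [9, Theorem 2] turns $k$ samples of $z'_V$ into a perfect key of length $knC_{\mathrm S}$ with $kR_{\mathrm{CO}}(z'_V)$ symbols of discussion. So the infimum is at least $R_{\mathrm S}^0$. ∎

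Thus the characterization in [9] does not extend to the asymptotic model, even with linear processing across samples.

The gap in Theorem 1 is numerically small. For keys of exactly maximum length we can prove a large one.

**Theorem 2.** *For every $\delta>0$ there is an integer $c$ such that, for every sufficiently large prime $p$, there is an explicit finite linear source over $\mathbb F_p$ with $cp+3$ users, $C_{\mathrm S}=1$ and $R_{\mathrm{CO}}=cp$, for which*

$$
R_{\mathrm S}\le\big(\tfrac12+\delta\big)R_{\mathrm{CO}}
\qquad\text{and}\qquad
\frac{r^*_{\mathrm S}(n)}n\ge(1-\delta)R_{\mathrm{CO}}\quad\text{for all }n\ge1 .
$$

*The upper bound is attained by deterministic non-interactive discussion, with perfect secrecy and a key of length exactly $n$.*

*Proof.* See Appendix C. ∎

In this source, $\Theta(p)$ users round their symbols and a receiver works with sums of the rounded values. Typically the rounding errors accumulate by a factor of only about $\sqrt p$, so each user can withhold almost half of its digits. In the worst case they wrap around the field. The converse shows that no other form of discussion avoids this loss.

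It was suggested in [9] that the one-shot communication complexity equals $\lceil R_{\mathrm S}\rceil$. Taking $n=1$ in Theorem 2 shows that it can be almost twice as large, whether or not the discussion is required to be linear.

## V. Extensions

Both theorems carry over to extension fields of the same characteristic, since a source over $\mathbb F_{p^k}$ with coefficients in $\mathbb F_p$ consists of $k$ independent samples of the source over $\mathbb F_p$. We have not tried to minimize the characteristic or the number of users. However, our schemes need room for integer arithmetic inside the field, and we do not know whether $R^0_{\mathrm S}=R_{\mathrm S}$ for all binary linear sources.

The lower bound in Theorem 2 is on $r^*_{\mathrm S}(n)$, and we do not claim it for $R^0_{\mathrm S}$. Its proof uses the exact key length to stop one user from announcing even a short checksum. It remains open how large $R^0_{\mathrm S}/R_{\mathrm S}$ can be, and whether it is bounded over all finite linear sources.

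## Appendix

### A. Preliminaries

We use Plünnecke's inequality in the following form (see [18]). If $A,B$ are finite nonempty subsets of an abelian group and $j\ge1$, then some nonempty $A'\subseteq A$ satisfies

$$
|A'+jB|\le\left(\frac{|A+B|}{|A|}\right)^{j}|A'| .
\tag{2}
$$

In particular, $|jB|\le|A+B|^j/|A|^{j-1}$.

Fix a scheme. Let $\phi_i(f,k,z_i)$ be the probability, over $\omega_i$, that user $i$ with observation $z_i$ sends each of its messages in $f$ in response to the earlier messages in $f$, and then outputs $k$. Since the $\omega_i$ are independent,

$$
\Pr\big(F=f,\ K_i=k_i\ \forall i\ \big|\ z_V\big)=\prod_{i\in V}\phi_i(f,k_i,z_i).
\tag{3}
$$

Put $Q=(F,K)$. For a perfectly recoverable scheme, the product in (3) vanishes on every source realization unless all the $k_i$ are equal. Also, the law of the base given $Q=(f,k)$ is proportional to $\prod_i\phi_i(f,k,z_i)$.

**Lemma 1.** *Consider a perfectly recoverable scheme and a nonempty set $C\subsetneq V$. Let $g$ list a basis of the linear forms computable both from $z_C$ and from $z_{V\setminus C}$. Let $\mathcal G_q$ be the support of $g$ given $Q=q$. Then $K$ is a function of $(F,g)$, and*

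$$
\mathbb E\log|\mathcal G_Q|\le H(g)-H(K|F).
\tag{4}
$$

*In particular, for every user $i$, the key is a function of $(F,z_i)$, and*

$$
H(z_i|Q)+I(F;z_i)=H(z_i)-H(K|F).
\tag{5}
$$

*Proof.* Take two source realizations with the same value of $g$, one compatible with $(f,k)$ and the other with $(f,k')$. Linear functionals on two subspaces that agree on the intersection extend to the sum. So some realization agrees with the first on $C$ and with the second on $V\setminus C$. By (3), with positive probability the users in $C$ output $k$ and the others output $k'$. Hence $k=k'$.

For each $f$, the sets $\mathcal G_{(f,k)}$ are therefore disjoint. As $g$ is uniform, Jensen's inequality gives

$$
\sum_kP(k|f)\log\frac{|\mathcal G_{(f,k)}|}{P(k|f)}\le\log\sum_k|\mathcal G_{(f,k)}|\le H(g),
$$

which proves (4). Taking $C=\{i\}$ shows that $K$ is a function of $(F,z_i)$. Then $H(z_i|F)=H(K|F)+H(z_i|Q)$, which is (5). ∎

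**Lemma 2.** *Let $P$ be the joint law of the base and $F$. Let $\tilde P$ be their joint law when user $j$ runs the scheme on an independent copy of $z_j$. Then $D(P\|\tilde P)\le I(F;z_j)$.*

*Proof.* Put $\phi_i(f,z_i)=\sum_k\phi_i(f,k,z_i)$ and $\bar\phi(f)=\mathbb E\,\phi_j(f,z_j)$. The law $\tilde P$ is obtained from $P$ by replacing the factor $\phi_j(f,z_j)$ with $\bar\phi(f)$. The function $G(z_j|f)=P(z_j)\phi_j(f,z_j)/\bar\phi(f)$ is a conditional distribution. By Gibbs' inequality,

$$
D(P\|\tilde P)=\mathbb E\log\frac{G(z_j|F)}{P(z_j)}\le\mathbb E\log\frac{P(z_j|F)}{P(z_j)}=I(F;z_j).\qquad∎
$$

### B. Proof of Theorem 1

User 4 observes 48 symbols per sample, so the cut bound $C_{\mathrm S}\le I(z_4;z_{V\setminus\{4\}})$ of [3] gives $C_{\mathrm S}\le48$. The scheme below gives equality. The middle inequality of the theorem holds because $\lambda+7\le2p^{3/8}$ and $p^{1/8}>20$.

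#### Achievability part

*Noise distributions.* Fix a sufficiently small $\epsilon>0$. Let $U,U',W$ be i.i.d. on $\{0,\dots,\lambda-1\}$ with entropy $3/8-\epsilon$, and put $Y=U+U'$. Let $X=\lfloor G\rfloor$, where $G$ is an independent centered Gaussian of variance $\sigma^2$. Entropies of these integer variables are taken after reduction modulo $p$.

The entropy $H(X+Y)$ is continuous in $\sigma$. Its limit as $\sigma\to0$ is at most $\log(2\lambda)<1/2$, and its limit as $\sigma\to\infty$ is $1$. Choose $\sigma$ so that

$$
H(X+Y)=\tfrac58-\epsilon .
$$

Add an independent uniform variable on $[0,1)$ to the integer $X+Y$. The result has differential entropy at least $H(X+Y)$. It differs from $G$ by a variable confined to an interval of length $2\lambda$, so its standard deviation is at most $\sigma+\lambda$. Hence $p^{5/8-\epsilon}\le\sqrt{2\pi e}\,(\sigma+\lambda)$, and so $\sigma\ge p^{5/8}/5$. Since $\operatorname{Var}Y\le\lambda^2/2$, data processing and the Gaussian channel bound give

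$$
\kappa:=H(X+Y)-H(X)\le I(Y;G+Y)\le\frac{\lambda^2}{4\sigma^2\ln p}\le\frac1{5\sqrt p}.
\tag{6}
$$

Because $p>2^{50}$, we also have $\lambda^2\le p$ and

$$
H(U\pm W)\le\log(2\lambda)<\tfrac{19}{48}.
\tag{7}
$$

*Quantization.* Put $n'=48n$. Let $E$ consist of $n'$ i.i.d. symbols, each of entropy $H_0>\epsilon$. Apply the leftover hash lemma [19] to the typical values of $E$. It gives a linear map $\Lambda$ onto $\lfloor n'(H_0-\epsilon)\rfloor$ symbols such that $\Lambda(E)$ is within $o(1)$ of uniform in total variation.

To *quantize* a uniform vector $y\in\mathbb F_p^{n'}$, a user draws $e$ from the law of $E$ given $\Lambda(E)=\Lambda(y)$. If that event has probability zero, it takes any $e$ with $\Lambda(e)=\Lambda(y)$. It then announces $y-e\in\ker\Lambda$. This takes at most $n'(1-H_0+\epsilon)+1$ symbols, and the law of the noise $e$ is within $o(1)$ of that of $E$.

*The scheme.* Fix four maps $c_x,c_u,c_v,c_w$ from $\mathbb F_p^{n'}$ to itself. User 1 quantizes $x-c_x(a)$ with the noise distribution of $X$. User 2 quantizes $u-c_u(a)$ and $w-c_w(a)$, and user 10 quantizes $v-c_v(b)$, all with the noise distribution of $U$. These four vectors are uniform, mutually independent and independent of $(a,b,t)$. Up to announced offsets, $x,u,w,v$ now equal

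$$
c_x(a)+e_x,\qquad c_u(a)+e_u,\qquad c_w(a)+e_w,\qquad c_v(b)+e_v .
$$

The noises are independent of each other and of $(a,b,t)$, and their laws do not depend on the maps.

User 3 knows $a$, and so it obtains $e_u+\lambda e_w$. As $\lambda^2\le p$, this determines $e_w$, and hence $w$, with probability $1-o(1)$. It announces $\hat w+t+a$, where $\hat w$ is its estimate. This gives $a$ to user 4.

User 9 removes $c_v(b)$ and obtains the codeword $(c_x(a)+c_u(a),\,c_w(a))$ plus the noise $(e_x+e_u+e_v,\,e_w)$. It decodes an estimate $\hat a$ and announces $\hat a+b$. This gives $a$ to users 10 and 11.

Users 6, 7, 8, 12 and 13 each see a codeword plus noise, and decode the entries of $a$ or $b$ that they lack. For user 13, the public value $a+b$ fixes a candidate for $a$ for each candidate for $b$. In units of $n'$, the decoding problems are as follows, using (7) in the last row.

| User | Log of the number of candidates | Noise entropy | Length of received word |
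|---|---|---|---|
| 9 | $1$ | $1-2\epsilon$ | $2$ |
| 6 | $3/8$ | $\le5/8-\epsilon$ | $1$ |
| 7, 12 | $5/8$ | $3/8-\epsilon$ | $1$ |
| 8, 13 | $29/48$ | $<19/48$ | $1$ |

Choose the four maps independently and uniformly at random. The codeword of a wrong candidate is then uniform and independent of the received word. In each row, the first two quantities sum to less than the third. By the union bound, decoding to the unique candidate that leaves a typical noise fails with probability $o(1)$. Fix maps for which the total error probability is $o(1)$.

The quantization messages are independent of $K=a$. The estimates $\hat a$ and $\hat w$ are functions of $a$, these messages and the noises. So the last two messages are masked by the independent vectors $b$ and $t$, and the secrecy is perfect. The discussion rate is

$$
48\Big[\big(\tfrac38+\kappa+2\epsilon\big)+3\big(\tfrac58+2\epsilon\big)+2\Big]=204+48\kappa+384\epsilon .
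$$

By (6), this is at most $204+10/\sqrt p$ for small $\epsilon$.

#### Converse part

Consider a capacity-achieving sequence of perfectly recoverable schemes with discussion rate at most $204+\eta$, where $\eta\ge0$. Then $H(K|F)=48n-o(n)$. Put

$$
Q'=(Q,\,a,\,b,\,w+t),\qquad h(\cdot)=\tfrac1nH(\,\cdot\,|Q'),\qquad s=u+v .
$$

In normalized inequalities we omit terms that vanish as $n\to\infty$. This is harmless, because we combine finitely many inequalities with coefficients independent of $n$.

*Step 1: constraints from single users.* By (5) for users 4, 5 and 11, we have $H(Q'|Q)=o(n)$. So $H(Q')\le(252+\eta)n+o(n)$. The base has entropy $336n$ and is a function of $(x,u,v,w,Q')$. Hence

$$
h(x,u,v,w)\ge84-\eta .
\tag{8}
$$

By (5) for users 6, 7, 8, 12 and 13,

$$
h(x)\le30,\qquad h(u),\,h(v)\le18,\qquad h(u-w),\,h(v+w)\le19 .
\tag{9}
$$

Next put $\zeta=u+\lambda w$, and apply Lemma 2 to user 4. Under $\tilde P$, the only factor that involves $t$ is that of user 3. So $t$ and $w$ are independent given $(F,a,\zeta)$ under $\tilde P$. A conditional mutual information is at most the divergence from any law with the corresponding conditional independence. Therefore

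$$
I(w;t|F,a,\zeta)\le D(P\|\tilde P)\le I(F;z_4).
$$

By Lemma 1 for user 5, $Q$ is a function of $(F,a)$. Thus $H(w|F,a,\zeta,t)\le H(z_4|Q)$. Adding these two bounds and using (5) gives $H(w|F,a,\zeta)=o(n)$, so

$$
h(w\,|\,u+\lambda w)=0 .
\tag{10}
$$

*Step 2: the constraint between the two sides.* Apply Lemma 1 with $C=\{1,\dots,8\}$. Here $g=(x+u,w)$ has entropy $96n$. Put

$$
\mathcal M=\{m:(m,w)\in\mathcal G_Q\},\qquad \mu=\tfrac1n\mathbb E\log|\mathcal M| .
$$

The set $\mathcal M$ is a function of $(Q,w)$, and it always contains $x+u$. Jensen's inequality gives $H(w|Q)+\mathbb E\log|\mathcal M|\le\mathbb E\log|\mathcal G_Q|$. By (4),

$$
h(w)+\mu\le48 .
\tag{11}
$$

*Step 3: consequences.* From (8), (9) and (11),

$$
h(w|u,v)\ge18-\eta,\qquad \mu\le30+\eta,
\tag{12}
$$

$$
h(x|u,v,w)\ge84-\eta-36-h(w)\ge\mu-\eta .
\tag{13}
$$

Also $h(x|u,v,w)\le\mu$, because $x+u\in\mathcal M$. So (8) and (11) give

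$$
h(u,v|w)\ge36-\eta .
\tag{14}
$$

The pair $(u-w,v+w)$ is equivalent to $(s,u-w)$. Thus $38\ge h(s)+h(w|u,v)$ by (9), and so $h(s)\le20+\eta$. With (14), this yields

$$
h(u|s,w)\ge16-2\eta .
\tag{15}
$$

Let $u'$ be a conditionally independent copy of $u$ given $(Q',s,w)$, and put $y=u+\lambda u'$. We bound $h(y|s,w)$ from both sides.

*Step 4: the upper bound.* Fix a value of $(Q',s,w)$. Then $a,b,w,t$ are fixed and $v=s-u$, so the base is parametrized by $(x,u)$. The observations of users 1, 6 and 9 depend only on $x$, and all other observations depend only on $u$. By the product form (3), $x$ and $u$ are conditionally independent.

Let $A$ and $B$ be their conditional supports. Every pair in $A\times B$ has positive probability, so $A+B\subseteq\mathcal M$. Since $y\in(\lambda+1)B$, we apply (2):

$$
\log|(\lambda+1)B|\le\log|\mathcal M|+\lambda\big(\log|\mathcal M|-\log|A|\big).
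$$

By (13), $\frac1n\mathbb E\log|A|\ge h(x|s,w)\ge\mu-\eta$. Taking expectations and using (12),

$$
h(y|s,w)\le\mu+\lambda\eta\le30+(\lambda+1)\eta .
\tag{16}
$$

*Step 5: the lower bound.* Since $u$ and $u'$ are conditionally i.i.d. given $(Q',s,w)$,

$$
I(w;u'|u,s,Q')\le I(w;u'|s,Q')=I(w;u|s,Q')\le I(w;u,v|Q').
$$

By (9) and (14), the last term is at most $\eta n+o(n)$. Together with (12), this gives

$$
h(w|u,u')\ge h(w|u,u',s)\ge18-2\eta .
$$

The pair $(y,u'-w)$ determines $u+\lambda w=y-\lambda(u'-w)$. Together with $w$, it also determines $u'$ and $u$. So (10) and (9) give $h(u,u',w|y)\le h(u'-w)\le19$. As $y$ is a function of $(u,u')$,

$$
h(u,u'|y)\le19-h(w|u,u')\le1+2\eta .
$$

By (15),

$$
h(y|s,w)=2h(u|s,w)-h(u,u'|y,s,w)\ge31-6\eta .
\tag{17}
$$

Comparing (16) with (17) gives $\eta\ge1/(\lambda+7)$. ∎

### C. Proof of Theorem 2

Choose integers $d\ge\max\{3,2/\delta\}$ and $N\ge\max\{2,(2d+1)/\delta\}$. For a prime $p>N$, put

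$$
L=N(2N)^dp,\qquad M=N^{d+1}L,\qquad \beta=\lceil p^{1/d}\rceil,\qquad \alpha=(\beta,\beta^2,\dots,\beta^d)\in\mathbb F_p^d .
$$

There are $M$ *senders*, divided into *blocks* of size $N$. The blocks are indexed by $(l,\gamma)\in[L]\times[N]^d$. A sender $i$ in block $(l,\gamma)$ has the label $\gamma_i=\gamma$.

The base consists of independent symbols $a,u_1,\dots,u_M\in\mathbb F_p$. Sender $i$ observes $(u_i,a)$, and three further users observe

$$
z_0=a+\sum_iu_i,\qquad z_{\mathrm A}=a,\qquad z_{\mathrm D}=\Big(a,\ \sum_iu_i(\gamma_i-\alpha)\Big).
$$

The cut bound at user 0 gives $C_{\mathrm S}\le1$. Announcing all the $u_i$ yields the key $a$, so $C_{\mathrm S}=1$ and $R_{\mathrm{CO}}=M$. The integer $c=M/p$ depends only on $\delta$. For any $\gamma$, write $\hat\gamma=(1,\gamma)$, with coordinates indexed by $0,\dots,d$.

#### Achievability part

In this part, $o(1)$ refers to $p\to\infty$. Put

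$$
\Delta=\frac p{5\beta},\qquad \theta=\Big\lfloor\frac{\Delta}{N\sqrt{M\ln p}}\Big\rfloor=p^{1/2-1/d-o(1)} .
$$

In each sample, sender $i$ regards $u_i$ as an integer in $[0,p)$, writes $u_i=\theta q_i+e_i$ with $0\le e_i<\theta$, and announces $q_i$. User D announces $\sum_iu_i(\gamma_i-\alpha)$. For the integer vector $\xi=\sum_ie_i\hat\gamma_i$, the residues $\xi_j-\beta^j\xi_0 \bmod p$ are then public for all $j\in[d]$.

Each coordinate of $\xi$ is a sum of $M$ independent terms in $[0,N\theta]$. By Hoeffding's inequality, all coordinates are within $\Delta$ of their means, except with probability at most $2(d+1)p^{-2}$.

Within this box, the public residues determine $\xi$. Indeed, the difference $\rho$ of two solutions satisfies

$$
\rho_{j+1}\equiv\beta\rho_j \pmod p,\qquad |\rho_{j+1}-\beta\rho_j|\le2\Delta(1+\beta)<p .
$$

Hence $\rho_j=\beta^j\rho_0$ as integers. Since $|\rho_d|<p\le\beta^d$, we get $\rho=0$.

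User 0 can therefore estimate $\sum_iu_i$ in each sample. The estimation errors are i.i.d. across samples, with entropy $o(1)$ each. As in [20], take a linear source code of rate $o(1)$ for this error sequence, and let each sender also announce the syndrome of its $n$ samples. By linearity, user 0 obtains the syndrome of the error sequence. It then recovers $\sum_iu_i$, and hence $a$, with error probability tending to zero as $n\to\infty$.

The discussion is a function of the $u_i$, so the key $a$ is perfectly secret. Its rate is $M(1/2+1/d+o(1))+d$, which is at most $(1/2+\delta)M$ for large $p$.

#### Converse part

Consider a perfectly recoverable scheme with $H(K|F)=n$, and write $u=(u_1,\dots,u_M)$. By (5), $z_0$ is independent of $F$ and is a function of $Q$. By Lemma 1 for user A, $Q$ is a function of $(F,a)$.

*Step 1: choosing the sets.* Let $s$ list the sums of the $u_i$ over the $M/N$ blocks. Then

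$$
H(u|Q,a,s)\ge Mn-H(F)-Mn/N .
$$

Fix a value of $(Q,a,s)$, with $Q=(f,k)$, at which the conditional entropy of $u$ is at least this large. The observations of users 0, A and D are now fixed. By (3), the blocks are conditionally independent.

In block $(l,\gamma)$, choose as *leader* a sender whose variable has the largest conditional support, and call this support $B_{l,\gamma}\subseteq\mathbb F_p^n$. Subadditivity of entropy gives

$$
\frac1{LN^d}\sum_{l,\gamma}\log|B_{l,\gamma}|\ \ge\ n-\frac nN-\frac{H(F)}M .
\tag{18}
$$

For $\tau\in\mathbb F_p^n$, write $\tau\hat\gamma\in(\mathbb F_p^n)^{d+1}$ for the list of the multiples of $\tau$ by the entries of $\hat\gamma$. Define the sumset $\Sigma=\sum_{l,\gamma}B_{l,\gamma}\hat\gamma$.

*Step 2: no two points of $\Sigma$ differ by $\tau\hat\alpha$ with $\tau\neq0$.* Suppose that $\xi,\xi'\in\Sigma$ and $\xi-\xi'=\tau\hat\alpha$. Since the blocks are independent, the conditional support contains realizations $u$ and $u'$ whose leaders give $\xi$ and $\xi'$. Let $u^*$ agree with $u$ at the leaders and with $u'$ elsewhere. Then

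$$
\sum_iu_i^*\hat\gamma_i=\sum_iu_i'\hat\gamma_i+\tau\hat\alpha .
$$

So user D has the same observation under $u^*$ as under $u'$, while $z_0$ changes by $\tau$. Every user other than 0 therefore has a positive factor $\phi_i(f,k,\cdot)$ at $(a,u^*)$.

Since $z_0$ is uniform given $F=f$, user 0 has a positive factor $\phi_0(f,k',\cdot)$ at $(a,u^*)$ for some $k'$. Perfect recoverability forces $k'=k$. Thus $(a,u^*)$ is compatible with $Q=(f,k)$. As $z_0$ is a function of $Q$, we conclude that $\tau=0$.

In particular, $|\Sigma|\le p^{dn}$. Translations affect neither this step nor (18), so from now on we assume that every $B_{l,\gamma}$ contains $0$.

*Step 3: growth of the sumsets.* Put

$$
C_l=\sum_\gamma B_{l,\gamma}\hat\gamma,\qquad A_0=\{0\},\qquad A_l=A_{l-1}+C_l,\qquad \kappa_l=\log\frac{|A_l|}{|A_{l-1}|}.
$$

Then $A_l\subseteq\Sigma$ and $\sum_l\kappa_l\le dn$.

Fix $l$, and let $\Gamma$ be the set of all scalar multiples of elements of $C_l$. It is contained in the $p$-fold sumset $pC_l$, and each sumset $r\Gamma$ is closed under scalar multiplication. For $r\ge1$ and any $\gamma\in\mathbb F_p^d$, define

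$$
E_r(\gamma)=\{\tau:\tau\hat\gamma\in r\Gamma\},\qquad \psi_r(\gamma)=\log|E_r(\gamma)| .
$$

For $\gamma\in[N]^d$, we have $\psi_1(\gamma)\ge\log|B_{l,\gamma}|$.

By (2), some nonempty $A'\subseteq A_{l-1}$ has $\log|A'+rpC_l|\le rp\kappa_l+\log|A'|$. By Step 2, the subset $A'+E_r(\alpha)\hat\alpha$ of this sumset has exactly $|A'|\,|E_r(\alpha)|$ elements. Hence

$$
\psi_r(\alpha)\le rp\kappa_l .
\tag{19}
$$

*Step 4: interpolation along lines.* For any $\gamma,e\in\mathbb F_p^d$ and any distinct $\nu_1,\dots,\nu_N\in\mathbb F_p$, we claim that

$$
\frac1N\sum_{j=1}^N\psi_r(\gamma+\nu_je)\le\psi_{2Nr}(\gamma)+\frac nN .
\tag{20}
$$

Given $\tau_j\in E_r(\gamma+\nu_je)$ for $j\in[N]$, put $y_i=\sum_j\nu_j^i\tau_j$ for $0\le i<N$. The Vandermonde matrix is invertible, so the $y_i$ determine the $\tau_j$. For $i<N-1$,

$$
y_i\hat\gamma+y_{i+1}(0,e)=\sum_j\nu_j^i\,\tau_j\,(1,\gamma+\nu_je)\in Nr\Gamma .
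$$

Once $y_{i+1}$ is fixed, any two possible values of $y_i$ therefore differ by an element of $E_{2Nr}(\gamma)$. Since $y_{N-1}$ has at most $p^n$ values,

$$
\prod_j|E_r(\gamma+\nu_je)|\le p^n\,|E_{2Nr}(\gamma)|^{N-1},
$$

which proves (20).

Start from the average of $\psi_1$ over $[N]^d$ and apply (20) $d$ times. Each application replaces the average over one coordinate by the corresponding coordinate of $\alpha$. With (19), this gives

$$
\frac1{N^d}\sum_\gamma\log|B_{l,\gamma}|\le\psi_{(2N)^d}(\alpha)+\frac{dn}N\le(2N)^dp\,\kappa_l+\frac{dn}N .
$$

By the choice of $L$, the average of the right side over $l\in[L]$ is at most $2dn/N$. Comparing with (18),

$$
H(F)\ge\Big(1-\frac{2d+1}N\Big)Mn\ge(1-\delta)\,nR_{\mathrm{CO}} .\qquad∎
$$
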